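# A Short Convergence Proof for a DREM-Based Adaptive Observer with Switched Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a shorter proof of the convergence theorem of Liu, Zhang, Liu and Buss for their adaptive observer based on dynamic regressor extension and mixing (DREM). The theorem says that the state and parameter errors vanish asymptotically if the switching signal is known, the observer gain is stabilizing, the nonlinearity is bounded along the trajectory, and the DREM determinant is not square integrable in any mode. We regard the reset filters and the state observer as instances of one copy of the plant, so that a single error equation governs both. Evaluated at the true parameter and the true state at the last switch, the filters have zero error, and no decomposition of the plant response is needed. With one more term, the same equation yields the robustness theorem for bounded perturbations, under stable filters, a Lipschitz condition and persistent excitation. An example shows that boundedness of the nonlinearity, which the original proof uses tacitly, cannot be dropped.

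*Index Terms:* Adaptive observer, DREM, switched systems.

## I. Introduction

Adaptive observers reconstruct the state of a plant together with its unknown parameters. For constant parameters, Kreisselmeier [2] used filters to write an observer as an affine function of the parameters, and Zhang [3] obtained a homogeneous error equation by combining the state and parameter errors. DREM [4] turns a vector linear regression equation (LRE) into scalar ones. In [5] it is combined with a copy of the plant whose initial error is treated as a parameter.

When the parameters switch, each switch starts a new transient that depends on the unknown state at that instant. Liu, Zhang, Liu and Buss [1] handle this with reset filters and DREM, and prove asymptotic convergence [1, Thm. 1] and robustness [1, Thm. 2]. They obtain the LRE by splitting the plant response into three parts and matching convolution integrals with filter states. They derive the state error equation separately, and repeat both derivations for the perturbed plant. Later work treats different observers: a resetting least-squares design [6] (see the accounts in [7], [8]), a mode-wise design under a dwell-time condition [7], and an algebraic design [8]. We know of no other proof of the theorems of [1].

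The contribution of this note is to replace these four derivations by one subtraction. The observer is unchanged, both conclusions are obtained in full, and no result of [1] is invoked. The gain is one of economy, since the ingredients are classical. Affine parameterization and comparison with a copy come from [2], [3], [5], and the mixing step and scalar error equation come from [4]. Viewing the plant trajectory as a particular solution of the observer is familiar from contraction analysis [9]. The observer itself, including its use of the state at the last switch, is due to [1].

Sec. II states the problem, Sec. III contains the analysis, Sec. IV gives two examples, and Sec. V concludes.

## II. Problem Formulation and Preliminaries

The plant is
$$
\dot x=Ax+Bu+\Psi(y,u)\theta^*_{\sigma(t)},\qquad y=Cx,\qquad t\ge t_0, \tag{1}
$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The constant matrices $A,B,C$ and the function $\Psi(y,u)\in\mathbb R^{n\times m}$ are known. The vectors $\theta_i^*\in\mathbb R^m$, $i\in\mathcal I=\{1,\dots,s\}$, are unknown.

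The known signal $\sigma(t)\in\mathcal I$ is piecewise constant. That is, it is constant on intervals $[t_k,t_{k+1})$ that cover $[t_0,\infty)$, the last being unbounded if there are finitely many. No dwell time is required. We write $\chi_i$ for the indicator of $\{t:\sigma(t)=i\}$ and abbreviate $\Psi(y(t),u(t))$ to $\Psi$. Forcing terms are locally integrable, differential equations hold almost everywhere, and norms are Euclidean or induced.

The task is to prove that the estimates $\hat x,\hat\theta_i$ of [1], recalled below, satisfy $\tilde x=\hat x-x\to0$ and $\tilde\theta_i=\hat\theta_i-\theta_i^*\to0$.

**Assumption 1.** $\psi:=\sup_{t\ge t_0}\|\Psi(y(t),u(t))\|<\infty$.

In [1], the signals $x,y,u$ are assumed to stay in compact sets. This implies Assumption 1 for every continuous, or merely locally bounded, function $\Psi$. The proofs in [1] use this bound without listing it, and Sec. IV shows that the convergence theorem is false without it.

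We need one standard estimate. For a Hurwitz matrix $F$, let $g(F)=\int_0^\infty\|\mathrm e^{Fr}\|\,\mathrm dr<\infty$. If $\dot\xi=F\xi+f$ on $[T,t]$, variation of constants gives
$$
\|\xi(t)\|\le\|\mathrm e^{F(t-T)}\xi(T)\|+g(F)\sup_{T\le\tau\le t}\|f(\tau)\|. \tag{2}
$$
For a solution on $[t_0,\infty)$, letting $t\to\infty$ and then $T\to\infty$ gives
$$
\limsup_{t\to\infty}\|\xi\|\le g(F)\limsup_{t\to\infty}\|f\|. \tag{3}
$$

## III. Main Results

We first state the common error equation and recall the observer. We then prove convergence and extend the argument to perturbed plants.

### A. Derivation of the Error Equation

A *copy* with gain $L\in\mathbb R^n$ and parameter signal $p(t)\in\mathbb R^m$ is a solution $w$ of
$$
\dot w=(A-LC)w+Bu+Ly+\Psi p. \tag{4}
$$
Since $Ly=LCx$, subtracting (1) gives
$$
\frac{\mathrm d}{\mathrm dt}(w-x)=(A-LC)(w-x)+\Psi\,(p-\theta^*_\sigma). \tag{5}
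$$

### B. DREM-based Parameter Estimator

The estimator of [1] uses gains $K_1,\dots,K_{m+n}$. With $A_j=A-K_jC$, its filters on $[t_k,t_{k+1})$ are
$$
\begin{aligned}
\dot x_{uj}&=A_jx_{uj}+Bu+K_jy, & x_{uj}(t_k)&=0,\\
\dot\Upsilon_j&=A_j\Upsilon_j+\Psi, & \Upsilon_j(t_k)&=0,\\
\dot\Phi_j&=A_j\Phi_j, & \Phi_j(t_k)&=I_n.
\end{aligned} \tag{6}
$$
Let $Z_f$ be the vector with entries $y-Cx_{uj}$, and let $N^T$ be the square matrix with rows $[C\Upsilon_j,\ C\Phi_j]$. Put $\Delta=\det N$, and let $W$ consist of the first $m$ rows of the adjugate of $N^T$. Whether or not $N$ is singular,
$$
WN^T=[\Delta I_m,\ 0]. \tag{7}
$$
The parameter estimates are never reset. They obey
$$
\dot{\hat\theta}_i=\gamma_i\chi_i\Delta\,(WZ_f-\Delta\hat\theta_i),\qquad\gamma_i>0, \tag{8}
$$
which is [1, (19)] in vector form.

### C. Adaptive State Observer

The state estimate of [1] solves
$$
\dot{\hat x}=A\hat x+Bu+\Psi\hat\theta_\sigma+K(y-C\hat x). \tag{9}
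$$

**Assumption 2.** $\int_{t_0}^\infty\chi_i\Delta^2\,\mathrm dt=\infty$ for every $i\in\mathcal I$.

**Theorem 1** (cf. [1, Thm. 1]). *Apply the observer (6), (8), (9) to the plant (1). Suppose that $A-KC$ is Hurwitz and that Assumptions 1 and 2 hold. Then, for all initial estimates, $\tilde\theta_i(t)\to0$ for every $i\in\mathcal I$ and $\tilde x(t)\to0$ as $t\to\infty$.*

*Proof.* On $[t_k,t_{k+1})$, where $\theta^*_\sigma$ is constant, put
$$
w_j=x_{uj}+\Upsilon_j\theta^*_\sigma+\Phi_jx(t_k). \tag{10}
$$
By (6), this is a copy with $(L,p)=(K_j,\theta^*_\sigma)$ that starts at $x(t_k)$. So (5) has zero input and zero initial value, and $w_j=x$.

Multiplying (10) by $C$ now gives $Z_f=N^T\operatorname{col}(\theta^*_\sigma,x(t_k))$, so $WZ_f=\Delta\theta^*_\sigma$ by (7). As $\chi_i\theta^*_\sigma=\chi_i\theta_i^*$, the law (8) reads $\dot{\tilde\theta}_i=-\gamma_i\chi_i\Delta^2\tilde\theta_i$ on $[t_0,\infty)$. Hence
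$$
\tilde\theta_i(t)=\exp\Big(-\gamma_i\int_{t_0}^t\chi_i\Delta^2\,\mathrm d\tau\Big)\tilde\theta_i(t_0), \tag{11}
$$
which tends to zero by Assumption 2.

Finally, $\hat x$ is a copy with $(L,p)=(K,\hat\theta_\sigma)$. Its input in (5) has norm at most $\psi\max_i\|\tilde\theta_i\|\to0$, so $\tilde x\to0$ by (3). ∎

*Remark 1.* The identity $w_j=x$ replaces the derivation [1, (2)–(8)]. That derivation needs an integral representation of $x$, an unmeasurable auxiliary system $x_\theta$, and the identification of $x_\theta$ with $\Upsilon\theta^*_\sigma$. Here the copy is started at the true unknowns, which is legitimate because it is never implemented, so there is no transient to compute. The steps (7), (11) and (3) are shared with [1].

*Remark 2.* The proof uses neither stability of the $A_j$ nor bounds on $x$ and $u$, all of which are assumed in [1]. Formula (11) uses neither Assumption 1 nor Assumption 2. As usual for DREM [4], it shows that Assumption 2 is also necessary for parameter convergence from all initial estimates.

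### D. Robustness Analysis

Now let the plant and the measurement be
$$
\dot x=Ax+Bu+\Psi\theta^*_\sigma+\omega,\qquad y=Cx,\qquad\bar y=y+v, \tag{12}
$$
where $\|\omega\|\le\omega_0$ and $|v|\le v_0$. In (4), (6), (9) and $Z_f$, replace $y$ by $\bar y$ and $\Psi$ by $\bar\Psi=\Psi(\bar y,u)$. The signals $w_j$ of (10) and $\hat x$ are still copies, with the same pairs $(L,p)$. The error equation gains one term:
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}(w-x)&=(A-LC)(w-x)+\bar\Psi\,(p-\theta^*_\sigma)+\eta_L,\\
\eta_L&=(\bar\Psi-\Psi)\theta^*_\sigma+Lv-\omega.
\end{aligned} \tag{13}
$$
The next two assumptions are the Lipschitz and persistent excitation conditions of [1].

**Assumption 3.** There is a constant $L_\Psi$ such that $\|\bar\Psi-\Psi\|\le L_\Psi|v|$ for all $t\ge t_0$.

**Assumption 4.** There are $\alpha_0,T_0>0$ such that $\int_t^{t+T_0}\chi_i\Delta^2\,\mathrm d\tau\ge\alpha_0T_0$ for all $t\ge t_0$ and $i\in\mathcal I$.

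With $L_\theta=\max_i\|\theta_i^*\|$, Assumptions 1 and 3 give
$$
\|\bar\Psi\|\le\bar\psi:=\psi+L_\Psi v_0,\qquad
\|\eta_L\|\le\epsilon_L:=(L_\Psi L_\theta+\|L\|)v_0+\omega_0.
$$
Let $d=Z_f-N^T\operatorname{col}(\theta^*_\sigma,x(t_k))$ be the residual of the LRE on $[t_k,t_{k+1})$, and let $D=Wd$. These are the signals $d$ and $D$ of [1]. Also put
$$
\rho_i(t,\tau)=\exp\Big(-\gamma_i\int_\tau^t\chi_i\Delta^2\,\mathrm dr\Big),\qquad
\kappa=\max_i\,\sup_{t\ge t_0}\,\gamma_i\int_{t_0}^t\rho_i(t,\tau)\,\mathrm d\tau.
$$

**Theorem 2** (cf. [1, Thm. 2]). *Apply the observer, driven by $\bar y$, to the plant (12). Suppose that $A-KC$ and all $A_j$ are Hurwitz and that Assumptions 1, 3 and 4 hold. Then $\kappa$ and $\sup_t\|\Delta D\|$ are finite, and for every $i\in\mathcal I$,*
$$
\limsup_{t\to\infty}\big(\|\tilde x\|+\|\tilde\theta_i\|\big)\le\mu\sup_t\|\Delta D\|+c, \tag{14}
$$
*where $\mu=\kappa\,(1+g(A-KC)\bar\psi)$ and $c=g(A-KC)\,\epsilon_K$.*

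Appendix A contains the proof.

*Remark 3.* The constants in [1, (42)] come from bounds of the form $\rho_i(t,\tau)\le\alpha_i'\mathrm e^{-\gamma_i\alpha_i(t-\tau)}$ and $\|\mathrm e^{(A-KC)r}\|\le\beta'\mathrm e^{-\beta r}$. These imply $\kappa\le\max_i\alpha_i'/\alpha_i$ and $g(A-KC)\le\beta'/\beta$. The residual set defined by (14) is therefore contained in that of [1].

## IV. Analytical Examples

This section examines the role of Assumption 1 and is not used in the proofs. Take the unperturbed plant with $n=m=1$, $A=-1$, $B=0$, $C=1$, $\theta_1^*=0$ and $\theta_2^*=1$. Let $\Psi(y,u)=1/u$ for $u\ne0$ and $\Psi(y,0)=0$. Let $t_k=k$, with mode 1 active for even $k$ and mode 2 for odd $k$.

Choose $K=K_1=0$, $K_2=1$ and $\gamma_1=\gamma_2=1$, so that $A-KC$, $A_1$ and $A_2$ are Hurwitz. For a positive input and $0\le r<1$, solving (6) gives
$$
|\Delta(k+r)|=\mathrm e^{-3r}\int_0^r\frac{\mathrm e^{2\tau}-\mathrm e^{\tau}}{u(k+\tau)}\,\mathrm d\tau. \tag{15}
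$$

First let $u\equiv1$. Then $|\Delta(k+r)|=\frac12\mathrm e^{-3r}(\mathrm e^r-1)^2$, so each activation of mode $i$ adds the same positive amount to $\int\chi_i\Delta^2$. Assumptions 1 and 2 hold, and Theorem 1 applies.

Next put $\delta_k=\mathrm e^{-k^2}$. Let $u=\delta_k^2$ on $[k,k+\delta_k)$ for even $k$, and $u=1$ elsewhere. Then $0<u\le1$ and $\dot x=-x+\chi_2$, so $x,y,u$ are bounded, whereas $\Psi$ is not. By (15), $|\Delta|$ is no smaller than before, so Assumption 2 still holds. Since $\mathrm e^{2\tau}-\mathrm e^\tau\le\mathrm e^2\tau$ on $[0,1]$,
$$
|\Delta|\le\mathrm e^2\Big(\int_0^{\delta_k}\frac{\tau}{\delta_k^2}\,\mathrm d\tau+\int_0^1\tau\,\mathrm d\tau\Big)=\mathrm e^2.
$$
Start from $\tilde x(0)=0$ and $\tilde\theta_1(0)=\tilde\theta_2(0)=1$. By (11), $\tilde\theta_i(t)\ge\exp(-\mathrm e^4t)$. The equation $\dot{\tilde x}=-\tilde x+\Psi\tilde\theta_\sigma$ has a positive input, so along even $k$,
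$$
\tilde x(k+\delta_k)\ge\mathrm e^{-1}\delta_k^{-1}\exp\big(-\mathrm e^4(k+1)\big)\to\infty.
$$
Thus, for an arbitrary function $\Psi$, bounds on $x,y,u$ cannot take the place of Assumption 1.

## V. Conclusion

The reset filters and the state observer of [1] are governed by one error equation. In the ideal case, its zero solution gives the LRE, and its response to a vanishing input gives state convergence under Assumptions 1 and 2. In the perturbed case, with stable filters and Assumptions 1, 3 and 4, the same equation gives a residual set no larger than the original one.

## Appendix A: Proof of Theorem 2

*Proof.* Apply (2) with $T=t_k$ to (13) with $w=w_j$. The initial error is zero and the input is $\eta_{K_j}$, so $\|w_j-x\|\le g(A_j)\epsilon_{K_j}$. Hence $d_j=\bar y-Cw_j=v-C(w_j-x)$ is bounded uniformly in $k$. Likewise $\|\Upsilon_j\|\le g(A_j)\bar\psi$, and $\|\Phi_j\|\le\sup_{r\ge0}\|\mathrm e^{A_jr}\|$. Since $\Delta$ and $W$ are polynomial in the entries of $N$, the number $S=\sup_t\|\Delta D\|$ is finite.

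By Assumption 4, $\rho_i(t,\tau)\le\mathrm e^{-l\gamma_i\alpha_0T_0}$ whenever $t-\tau\ge lT_0$, for $l=0,1,\dots$. So $\rho_i(t,t_0)\to0$, and summing a geometric series gives
$$
\kappa\le\max_i\frac{\gamma_iT_0}{1-\mathrm e^{-\gamma_i\alpha_0T_0}}<\infty.
$$

By (7), $WZ_f=\Delta\theta^*_\sigma+D$, so (8) reads $\dot{\tilde\theta}_i=-\gamma_i\chi_i\Delta^2\tilde\theta_i+\gamma_i\chi_i\Delta D$. Variation of constants gives
$$
\|\tilde\theta_i(t)\|\le\rho_i(t,t_0)\|\tilde\theta_i(t_0)\|+\kappa S,
$$
and therefore $\limsup\max_i\|\tilde\theta_i\|\le\kappa S$. Applying (3) to (13) with $w=\hat x$ then gives
$$
\limsup_{t\to\infty}\|\tilde x\|\le g(A-KC)\,(\bar\psi\kappa S+\epsilon_K).
$$
The sum of the last two bounds is (14). ∎
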